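\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\proof}{\noindent\emph{Proof.}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\seq}[1]{\langle #1\rangle}
\begin{document}
\sloppy

\title{The bipartite travelling salesman problem:\\ A complete classification of the four-point conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bipartite travelling salesman problem (BTSP) asks for a shortest tour that alternates between $k$ blue and $k$ red cities. We determine its complexity on every class of symmetric distance matrices defined by four-point conditions, with the $n=2k$ cities numbered so that the conditions hold. Each class shows one of three behaviours. The problem is polynomially solvable for all colourings; or it is NP-hard but solvable in $n^{O(d)}$ time, where $d$ is the largest colour imbalance in an interval of cities; or it is NP-hard even when the cities are coloured by parity. For bounded $d$, the tractable classes are exactly those of the ordinary TSP. They include the Demidenko matrices, where pyramidal tours do not suffice even for the parity colouring. The algorithm rests on a common generalisation of pyramidal and crossing-free tours.

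\medskip\noindent{\bf Keywords.}
Combinatorial optimisation, bipartite travelling salesman problem, four-point condition, Demidenko matrix, complexity classification.
\end{abstract}

\section{Introduction}

The \emph{travelling salesman problem} (TSP) asks for a shortest round trip through the cities $1,\ldots,n$ under a distance matrix $C=(c_{ij})$. The problem is NP-hard, and a long line of research looks for conditions on $C$ that make it easy (see the surveys \cite{BSurv,GLS}). For symmetric matrices, the classical conditions compare the three ways of pairing up four cities $i<j<l<m$:
\[
D=c_{ij}+c_{lm},\qquad X=c_{il}+c_{jm},\qquad N=c_{im}+c_{jl}.
\]
The letters stand for disjoint, crossing and nested. A \emph{four-point condition} is one of the six inequalities between these sums, required for all quadruples. Demidenko matrices are defined by $D\le X$, Van der Veen matrices by $D\le N$, Kalmanson matrices by $D\le X$ and $N\le X$, and Supnick matrices by $D\le X\le N$. Deineko, Klinz, Tiskin and Woeginger \cite{DKTW} determined the complexity of the TSP for all such classes.

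In the \emph{bipartite travelling salesman problem} (BTSP), $k$ of the $n=2k$ cities are blue, the others are red, and the colours must alternate along the tour. The colouring is part of the input. In the \emph{even-odd} colouring the blue cities are those with odd numbers.
\medskip

{\bf Motivation and previous work.}
The BTSP describes a crane or robot arm that carries identical items one at a time \cite{Chalasani,DKW}. Few of its solvable cases are known. The work on the shoelace problem \cite{Halton,Mis,DW2014} covers the Supnick matrices. Garc\'{\i}a and Tejel \cite{Garcia} gave an $O(n^6)$ algorithm under a quadrangle property that holds for points in convex position and, more generally, for Kalmanson matrices.

Our starting point is the paper of Deineko, Klinz and Woeginger \cite{DKW}. They showed that the BTSP is NP-hard on Van der Veen matrices, whereas for the even-odd colouring some optimal tour is pyramidal and can be found in $O(n^2)$ time. (They require $D\le N$ only for $l=j+1$. Here every condition refers to all quadruples.) So a colouring can destroy a solvable case of the TSP, and a regular colouring can preserve it. This raises two questions. Which solvable cases survive every colouring? Do all of them survive a regular colouring?
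\medskip

{\bf Contribution and organisation of the paper.}
We answer both questions for all $64$ sets of four-point conditions. The \emph{discrepancy} $d$ of a colouring is the largest difference between the numbers of blue and red cities in an interval $\{i,\ldots,j\}$. The even-odd colouring has $d=1$. Divide the six conditions into four groups:
\[
\begin{array}{ll}
\mathcal G_1=\{D\le X,\ D\le N\},\qquad & \mathcal G_2=\{N\le X\},\\[2pt]
\mathcal G_3=\{X\le D,\ N\le D\}, & \mathcal G_4=\{X\le N\}.
\end{array}
\]

\begin{theorem}\label{th:main}
Let $\mathcal S$ be a set of four-point conditions. Consider the BTSP on symmetric matrices that satisfy $\mathcal S$ in the given numbering of the cities.
\begin{itemize}
\item[(a)] If $\mathcal S$ meets at least two groups, the problem is solvable in polynomial time for arbitrary colourings.
\item[(b)] If $\mathcal S$ is a non-empty subset of $\mathcal G_1$ or of $\mathcal G_2$, the problem is NP-hard, but solvable in $n^{O(d)}$ time for colourings of discrepancy $d$.
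\item[(c)] If $\mathcal S$ is a subset of $\mathcal G_3$ or of $\mathcal G_4$, the problem is NP-hard even for the even-odd colouring.
\end{itemize}
\end{theorem}

The classes in (c) are precisely the NP-hard classes in the classification of the TSP \cite{DKTW}. Hence every solvable four-point case of the TSP survives every colouring of bounded discrepancy. For $\mathcal G_1$ we also show that the exponent in (b) has to grow with $d$, unless $\mathrm{FPT}=\mathrm{W}[1]$.

The most difficult case is the Demidenko condition, which to our knowledge was open even for the even-odd colouring. The theorem of \cite{DKW} does not carry over. Take $n=6$, $c_{34}=0$, $c_{16}=2$, and all other distances equal to $1$. This is a Demidenko matrix. Both pyramidal even-odd tours have length $6$, while $\seq{1,4,3,6,5,2,1}$ has length $5$. We replace pyramidal tours by the larger family of \emph{$\kappa$-nested} tours, and one dynamic program for this family handles all classes in (b). Among the cases in (a) is an $O(n^2)$ algorithm for a \emph{longest} alternating tour on a Kalmanson matrix.

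Section~\ref{sec:def} collects notation and basic facts, and Section~\ref{sec:hard} contains the hardness results. Section~\ref{sec:nested} treats nested tours. Section~\ref{sec:all} solves the remaining cases and completes the proof of Theorem~\ref{th:main}. Section~\ref{sec:concl} lists open questions.

\section{Definitions and preliminaries}\label{sec:def}

Throughout, $C$ is symmetric and $n=2k\ge6$. Running times count arithmetic operations and accesses to $C$. An \emph{edge} always joins a blue and a red city. We write it as $[i,j]$, with \emph{left end} $i$ and \emph{right end} $j>i$. It is an \emph{upper} edge if its left end is blue, and a \emph{lower} edge otherwise. Edges $[i,l]$ and $[j,m]$ \emph{cross} if $i<j<l<m$. A \emph{$2$-factor} is a multiset of edges in which every city has degree two, and a \emph{tour} is a connected $2$-factor.

For $0\le g\le n$, \emph{gap} $g$ separates the cities $1,\ldots,g$ from the others. The edge $[i,j]$ \emph{covers} $g$ if $i\le g<j$. For a set $E$ of edges, $E(g)$ is the number of its edges that cover $g$. For a given $2$-factor, $H(g)$ is the number of edges that cover $g$, and $H(s,t)$ is the number that cover both $s$ and $t$. The symbols $H^+$ and $H^-$ denote the same counts for upper and for lower edges. A tour is \emph{pyramidal} if $H(g)\le2$ for all $g$. For gaps $s<t$, the number of edges with exactly one end in $\{s+1,\ldots,t\}$ is
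\begin{equation}\label{eq:cut}
H(s)+H(t)-2H(s,t).
\end{equation}

Let $\delta(g)$ be the number of blue minus the number of red cities among $1,\ldots,g$. Then $d=\max\delta-\min\delta$. In a perfect matching, the upper edges covering $g$ outnumber the lower ones by $\delta(g)$. Hence every $2$-factor satisfies
\begin{equation}\label{eq:bal}
H^+(g)=H(g)/2+\delta(g),\qquad H^-(g)=H(g)/2-\delta(g).
\end{equation}

The \emph{profile} of a $2$-factor is the vector $\rho$, where $\rho_i\in\{0,1,2\}$ is the number of edges with left end $i$. The profile determines all values $H^\pm(g)$. It therefore also determines the \emph{span} $\sum_gH(g)$, which is the sum of $j-i$ over all edges $[i,j]$. A \emph{lean} tour is an optimal tour that has the smallest span among the optimal tours.

Fix a direction of travel on a tour. An edge is of \emph{kind~$1$} if it is traversed from blue to red, and of \emph{kind~$2$} otherwise. Each kind forms a perfect matching. To \emph{exchange} two vertex-disjoint edges $br$ and $b'r'$, where $b$ and $b'$ are blue, means to replace them by $br'$ and $b'r$. The next lemma records the usual tour improvement steps (cf.\ \cite{BSurv}).

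\begin{lemma}\label{le:ex}
Each of the following operations turns a tour into a tour.
\begin{itemize}
\item[(a)] Exchange two edges of different kinds.
\item[(b)] Exchange $e$ with $f$ and $e'$ with $f'$, where each of the two pairs consists of edges of equal kind, and $e,e',f,f'$ are distinct and occur in this cyclic order.
\end{itemize}
\end{lemma}
\proof
Operation (a) reverses the path between the two edges. In (b), the first exchange splits the tour into two cycles, one containing $e'$ and the other $f'$. The second exchange merges them.
\qed

\begin{lemma}\label{le:skip}
If $C$ satisfies $D\le N$, then $D\le X$ holds for all quadruples $i<j<l<m$ with $l>j+1$.
\end{lemma}
\proof
Choose $p$ with $j<p<l$. Add $c_{ij}+c_{pl}\le c_{il}+c_{jp}$ and $c_{jp}+c_{lm}\le c_{jm}+c_{pl}$.
\qed

\begin{lemma}\label{le:len}
For $1\le s$ and $s+2\le t\le n-1$, let $w_{st}$ be the value of $X-N$ on the quadruple $s,s+1,t,t+1$. There are numbers $u_i,v_i$, computable in polynomial time, such that every $2$-factor has length
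\[
\sum_i\bigl(\rho_iu_i+(2-\rho_i)v_i\bigr)-\sum_{s,t}w_{st}H(s,t).
\]
\end{lemma}
\proof
For $i<j$ put $c'_{ij}=c_{ij}+\sum_{s\ge i,\ t<j}w_{st}$. The new matrix has $X=N$ on every quadruple $s,s+1,t,t+1$. So $c'_{sj}-c'_{s+1,j}$ is the same for all $j\ge s+2$. This gives $c'_{ij}=u_i+v_j$ for all $i<j$ and suitable $u,v$. Now sum over the edges.
\qed

\section{Hardness results}\label{sec:hard}

All matrices in this section have polynomially bounded integer entries. We begin with $\mathcal G_1$, where NP-hardness for Van der Veen matrices goes back to \cite{DKW}. We use the following theorem of Jacob, W{\l}odarczyk and Zehavi \cite{JWZ}. Given a digraph and a set of $f$ vertices whose removal makes it acyclic, deciding whether the digraph is Hamiltonian is W[1]-hard with parameter $f$.

\begin{theorem}\label{th:h1}
On matrices with $D\le X$ and $D\le N$, the BTSP is NP-hard, and it is W[1]-hard with parameter $d$.
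\end{theorem}
\proof
Take a digraph with such a vertex set $Z$. Replace each vertex $v$ by a path $v_{\rm in},v',v'',v_{\rm out}$ coloured red, blue, red, blue. Replace each arc $(v,w)$ by the edge $v_{\rm out}w_{\rm in}$. The resulting graph $G$ is Hamiltonian if and only if the digraph is.

Number the blue cities that come from $Z$ first and the red cities that come from $Z$ last. In between, list the other vertices in topological order, each with its two blue cities before its two red ones. All edges of $G$ are now upper edges, and $d\le2|Z|+2$.

Put $c_{ij}=|i-j|+a_{ij}$, where $a_{ij}$ is $0$ on the edges of $G$ and $1$ otherwise. The term $|i-j|$ contributes at least $2$ to $X-D$ and to $N-D$, so both conditions hold. By (\ref{eq:bal}), every tour has span at least $2\sum_g\delta(g)$, with equality if all its edges are upper. Thus a tour of length $2\sum_g\delta(g)$ exists if and only if $G$ is Hamiltonian, and no tour is shorter. For NP-hardness, let $Z$ consist of all vertices.
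\qed

A \emph{grid graph} is a finite induced subgraph of the square lattice $\mathbb Z^2$. Deciding whether a grid graph is Hamiltonian is NP-complete \cite{IPS}. The next result contrasts with the TSP, which is polynomially solvable under $N\le X$ \cite{DKTW}.

\begin{theorem}\label{th:h2}
The BTSP is NP-hard on matrices with $N\le X$.
\end{theorem}
\proof
Let $G$ be a grid graph. For a vertex $(x,y)$ put $r=x+y$ and $q=(-1)^r(x-y)$. Colour the vertices by the parity of $r$. We may assume that the colour classes have equal size. Number the vertices in lexicographic order of $(r,q)$, and let $W=\max_i|q_i|$. For each integer $r$ define a non-decreasing function $\xi_r$ on the cities: $\xi_r(i)$ equals $-W$, $q_i$ or $W$, according as $r_i<r$, $r_i=r$ or $r_i>r$. For $i<j$ put
\begin{align*}
c_{ij}={}&(12W^2+1)(r_j-r_i-1)-1+(q_i-W)^2+(q_j+W)^2\\
&+2\sum_r\bigl(\xi_r(i)-W\bigr)\bigl(\xi_{r+1}(j)+W\bigr).
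\end{align*}
The first line has the form $u_i+v_j$ and contributes equally to $X$ and $N$. So for $i<j<l<m$,
\[
X-N=2\sum_r\bigl(\xi_r(j)-\xi_r(i)\bigr)\bigl(\xi_{r+1}(m)-\xi_{r+1}(l)\bigr)\ge0.
\]

For an edge $[i,j]$, the number $\Delta=r_j-r_i$ is odd and positive. In the sum defining $c_{ij}$, only the $\Delta$ terms with $r_i\le r<r_j$ can be non-zero. If $\Delta\ge3$, then
\[
c_{ij}\ge(12W^2+1)(\Delta-1)-1-8W^2\Delta>0.
\]
If $\Delta=1$, then $c_{ij}=(q_i+q_j)^2-1$. Here $q_i+q_j$ is odd, and it equals $\pm1$ exactly when $i$ and $j$ are adjacent in $G$. So all edges have non-negative length, and the tours of length $0$ are the Hamiltonian cycles of $G$.
\qed

For the last two groups the TSP itself is NP-hard \cite{MaxDemi,Steiner,DT}. The new point is that hardness persists for the even-odd BTSP.

\begin{theorem}\label{th:h3}
The even-odd BTSP is NP-hard on matrices with $X\le D$ and $N\le D$.
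\end{theorem}
\proof
We reduce from the Hamiltonian path problem in a bipartite graph $G$ with $p$ vertices on each side (cf.\ \cite{GJ}). Let $n=4p$, and call $1,\ldots,2p$ the left half. Identify the two sides of $G$ with the odd cities of the left half and the even cities of the right half. Let $V$ be the set of these cities and $V'$ its complement. Put $c_{ij}=-|i-j|+a_{ij}$, where $a_{ij}=1$ if $i,j\in V$ are non-adjacent in $G$, and $a_{ij}=0$ otherwise. Both conditions hold, as in Theorem~\ref{th:h1}.

An edge joins $V$ to $V'$ exactly when it stays within one half. A tour has equally many such edges in the two halves, and hence at least one in each. With $z=2p+\frac12$, its span is
\[
2\sum_i|i-z|-2\sum\min\{|i-z|,|j-z|\},
\]
where the second sum runs over the edges $[i,j]$ within a half. So the span is at most $\Lambda=2\sum_i|i-z|-2$. Equality means that there are exactly two such edges, one at $2p$ and one at $2p+1$.

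A tour of length at most $-\Lambda$ therefore traverses $V$ along a Hamiltonian path of $G$. Conversely, given such a path, join its left end to $2p$ and its right end to $2p+1$. Complete the tour by a path through $V'$ that alternates between the halves. This tour has length $-\Lambda$.
\qed

\begin{theorem}\label{th:h4}
The even-odd BTSP is NP-hard on matrices with $X\le N$.
\end{theorem}
\proof
Let $G$ be a connected grid graph with at least four vertices, and let $(0,0)$ be the lowest vertex of its leftmost column. Every Hamiltonian cycle uses the edge from $(0,0)$ to $(0,1)$, so we may assume that this edge exists. Add two paths. The first starts at $(-1,1)$ and runs to the left. The second starts at $(-1,0)$, runs down until it is two rows below $G$, and then runs to the right. Make them long enough that their free ends $a$ and $b$ are the unique minimiser and maximiser of $x+y$ in the new grid graph $G'$. Then $G'$ has a Hamiltonian path from $a$ to $b$ if and only if $G$ is Hamiltonian.

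Let $L$ exceed the range of the $y$-coordinates in $G'$ by $2$, and give $(x,y)$ the value $p=L(x+y)+y$. The values are distinct, with the smallest at $a$ and the largest at $b$. Two vertices are adjacent exactly when their values differ by $L$ or $L+1$. Represent the vertex with the $i$th smallest value by the two cities $2i-1$ and $2i$, which both inherit this value. For $i<j$ put
\[
c_{ij}=(p_j-p_i-L)(p_j-p_i-L-1)\ge0.
\]
Then $N-X=2(p_j-p_i)(p_m-p_l)\ge0$ for $i<j<l<m$. Finally reset $c_{12}$ and $c_{n-1,n}$ to $0$. These two entries never occur in $X$ or $N$.

Since $G'$ is bipartite, the even-odd edges of length $0$ form two disjoint copies of $G'$, joined by one edge between the copies of $a$ and one between the copies of $b$. Hence a tour of length $0$ exists if and only if $G'$ has a Hamiltonian path from $a$ to $b$.
\qed

\section{Nested tours and colourings of bounded discrepancy}\label{sec:nested}

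We call a tour \emph{$\kappa$-nested} if
\[
H(s,t)\ \ge\ \min_{s\le g\le t}H(g)-\kappa\qquad\mbox{for all gaps } s\le t.
\]
In words, if every gap in a stretch is covered by many edges, then almost as many edges cover the whole stretch. Pyramidal tours are $2$-nested, and so are tours without crossing edges. The definition places no bound on $H$ itself.

\begin{proposition}\label{pr:dp}
For every matrix, every colouring and every $\kappa\ge1$, one can find in $n^{O(\kappa)}$ time a tour that is no longer than any $\kappa$-nested tour.
\end{proposition}
\proof
Fix a $\kappa$-nested tour $\tau$. (If there is none, any tour will do.) Call $\{s+1,\ldots,t\}$ an \emph{arch} if $H(g)\ge\max\{H(s),H(t)\}$ for all $s<g<t$. The set of all cities is an arch. An arch with at least two cities splits into two arches at an interior gap that minimises $H$. Since $H$ changes by at most $2$ per step, every arch has $|H(s)-H(t)|\le2$. By (\ref{eq:cut}), at most $2\kappa+2$ edges of $\tau$ leave an arch.

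A \emph{state} consists of an interval $I$ of cities, a set of at most $2\kappa+2$ edges leaving $I$, and a partition of these edges into pairs. A \emph{solution} for the state is an acyclic set of edges inside $I$ with two properties. Together with the leaving edges it gives every city of $I$ degree two, and its paths link the leaving edges according to the pairs. There are $n^{O(\kappa)}$ states.

Process the intervals by increasing size, starting with the empty solutions for single cities. For every split of $I$ into two intervals, combine the stored solutions of any two states that agree on the edges between the two parts. Discard the result if it contains a cycle, unless that cycle is a tour. Whether the result is discarded, and which state it solves, depends only on the two states. Keep a shortest solution for each state, and a shortest tour. By induction over the arches, the solution stored for the state that $\tau$ induces on an arch is no longer than the part of $\tau$ inside that arch.
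\qed

The rest of the section proves the following structure theorem.

\begin{theorem}\label{th:nested}
For a colouring of discrepancy $d$, the BTSP has an optimal tour that is $\kappa$-nested, where
\begin{itemize}
\item[(a)] $\kappa=2d+8$ if $C$ satisfies $D\le N$;
\item[(b)] $\kappa=d+4$ if $C$ satisfies $N\le X$;
\item[(c)] $\kappa=2d+58$ if $C$ satisfies $D\le X$;
\item[(d)] $\kappa=6$ if $C$ satisfies both $D\le X$ and $N\le X$.
\end{itemize}
\end{theorem}

Polynomial solvability in case (d) is due to \cite{Garcia}. We include this case because it follows quickly from the proofs of (b) and (c).

\subsection{The condition $D\le N$}

\noindent\emph{Proof of Theorem~\ref{th:nested}(a).}\ \
Take a lean tour and a gap $g$. Consider the edges that cover $g$, except for the at most two with left end $g$. An upper and a lower one among them are vertex-disjoint, and exchanging them joins the two left ends and the two right ends. This reduces the span. By $D\le N$ and Lemma~\ref{le:skip}, it does not increase the length.

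Suppose that three of these edges are upper and three are lower. By Lemma~\ref{le:ex}(a), all six are of the same kind. Cut their cyclic order along the tour into two triples. One triple contains two upper edges and the other contains two lower edges. So Lemma~\ref{le:ex}(b) yields an optimal tour of smaller span, a contradiction. Hence $\min\{H^+(g),H^-(g)\}\le4$, and (\ref{eq:bal}) gives $H(g)\le2d+8$ for every $g$.
\qed

\subsection{The condition $N\le X$}

We remove all crossings among the upper edges and among the lower edges, and then patch the resulting cycles along a spanning tree. The patching idea is that of Gilmore and Gomory \cite{GG}.

\begin{lemma}\label{le:switch}
Let $C$ satisfy $N\le X$. For every tour there is a tour with the same profile and no greater length such that, for both signs and all $s\le t$,
\[
H^\pm(s,t)\ge\min_{s\le g\le t}H^\pm(g)-2.
\]
\end{lemma}
\proof
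Place the cities in their order on a horizontal line. Draw the upper edges of the given tour $\tau$ as semicircles above the line and the lower edges as semicircles below it. Choose generic positions, so that no three semicircles meet in a point off the line. To \emph{switch} a crossing point means that each of the two curves arriving from the left continues along the other semicircle. After any set of switches, the drawing decomposes into curves that run from left to right. The upper ones run from blue to red and the lower ones from red to blue. Their pairs of ends form a $2$-factor $F$ with the same profile as $\tau$.

This $2$-factor is no longer than $\tau$. Indeed, consider a circle whose diameter joins generic points in two gaps $s<t$. The drawing meets it exactly once for each edge of $\tau$ that leaves $\{s+1,\ldots,t\}$, and nowhere else. Each edge of $F$ that leaves this set uses at least one of these points. By (\ref{eq:cut}), switching does not decrease $H(s,t)$. The claim follows from Lemma~\ref{le:len}, since all $w_{st}\ge0$.

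Let $F_0$ arise by switching all crossing points. Form a multigraph whose vertices are the cycles of $F_0$ and whose edges are the crossing points. It is connected, because the drawing is connected. Choose a spanning tree and undo its switches one by one. Each step merges two different cycles, so the result is a tour $\tau'$.

Let $\mu$ be the minimum of $H^+$ on the gaps $s,\ldots,t$. We may assume $\mu\ge3$. The upper curves of $F_0$ touch but do not cross, so they begin and end only at the bottom of their vertical order. Moreover, no city both begins and ends an upper curve. Hence the $\mu$ topmost curves $\gamma_1,\ldots,\gamma_\mu$ at gap $s$, numbered from the top, remain the topmost ones up to gap $t$.

Follow the $\mu-1$ curves of $\tau'$ that run along $\gamma_1,\ldots,\gamma_{\mu-1}$ at gap $s$. Before gap $t$, such a curve can leave $\gamma_1\cup\dots\cup\gamma_{\mu-1}$ only at a tree point shared by $\gamma_{\mu-1}$ and $\gamma_\mu$. A tree has no loops or parallel edges, so there is at most one such point. Thus at least $\mu-2$ upper edges of $\tau'$ cover both $s$ and $t$. The lower edges are treated in the same way.
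\qed

\noindent\emph{Proof of Theorem~\ref{th:nested}(b).}\ \
Apply Lemma~\ref{le:switch} to an optimal tour. By (\ref{eq:bal}), on every stretch of gaps we have $\min H^++\min H^-\ge\min H-d$.
\qed

\subsection{The condition $D\le X$}

Let $C$ satisfy $D\le X$, and let $\tau$ be a lean tour with a direction of travel. A \emph{conflict} is a pair of crossing edges of $\tau$, one upper and one lower. Exchanging them replaces a sum $X$ by the corresponding sum $D$ and reduces the span. So Lemma~\ref{le:ex} gives two properties.
\begin{itemize}
\item[(P1)] The two edges of a conflict are of the same kind.
\item[(P2)] There are no two conflicts $\{e,f\}$ and $\{e',f'\}$ such that $e,e',f,f'$ are distinct and occur in this cyclic order on $\tau$.
\end{itemize}
Neither property restricts crossings between two upper or two lower edges directly. We control these through a stack structure.

Call an edge \emph{forward} if it is traversed from left to right, and \emph{backward} otherwise. The forward edges are the upper edges of kind~1 and the lower edges of kind~2. Gap $g$ is covered by $h(g):=H(g)/2$ edges of each direction. List the forward edges that cover $g$ by increasing left end, and let $\varphi(g)\in\{1,2\}^{h(g)}$ be the word formed by their kinds. Define $\beta(g)$ in the same way from the backward edges.

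\begin{lemma}\label{le:stack}
When we pass from gap $g-1$ to gap $g$, each list loses at most one edge and then gains at most one edge at its end. All edges listed after a lost edge are of the same kind as that edge. If $h\ge\mu$ on the gaps $s,\ldots,t$, then the first $\mu-1$ letters of $\varphi$ and of $\beta$ do not change on these gaps.
\end{lemma}
\proof
City $g$ is the right end of at most one edge of each direction, and the left end of at most one. An edge listed after the lost edge crosses it. Two edges of equal direction and different kinds consist of an upper and a lower edge, so (P1) shows that the kinds agree. Consequently each word can only lose its last letter and then gain a new last letter.
\qed

\noindent\emph{Proof of Theorem~\ref{th:nested}(d).}\ \
Apply Lemma~\ref{le:switch} to a lean tour. The new tour has the same span, so it is lean too. Let $\mu$ be the minimum of $h$ on $s,\ldots,t$. Direction and kind determine whether an edge is upper or lower. So the $2\mu-2$ unchanged letters from Lemma~\ref{le:stack} show that $\min H^++\min H^-\ge2\mu-2$ on these gaps. Hence $H(s,t)\ge2\mu-6$.
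\qed

For part (c) we need one more observation.

\begin{lemma}\label{le:shield}
Let $E$ and $E'$ be sets of edges of $\tau$, one consisting of upper and the other of lower edges, with no conflict between them. Let $y\ne z$ be gaps such that $E(g)>E(y)$ for all gaps $g$ between $y$ and $z$, including $z$ and excluding $y$. Then all but at most one of the edges of $E'$ that cover $y$ also cover $z$.
\end{lemma}
\proof
By symmetry let $z<y$. Suppose that $[i,j]\in E'$ covers $y$ but not $z$, so that $z<i\le y<j$. If $i<y$, then $E(i)>E(y)$, and some $[i',j']\in E$ has $i'\le i<j'\le y$. The cities $i'$ and $i$ have different colours, so $i'<i$ and the two edges form a conflict. Therefore $i=y$. Since $E(y-1)>E(y)$, one of the two edges at city $y$ belongs to $E$. This leaves at most one candidate for $[i,j]$.
\qed

The idea is now to cut the tour into two paths that have no conflicts with each other, and to show that each path forces edges of the other one to be long.
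\medskip

\noindent\emph{Proof of Theorem~\ref{th:nested}(c).}\ \
Fix gaps $s\le t$, and let $\mu$ be the minimum of $h$ on $s,\ldots,t$. Let $p$ be the number of forward edges that cover both $s$ and $t$. We show that $p\ge\mu-d-29$. Reversing the direction of travel gives the same bound for backward edges, and then $H(s,t)\ge2\mu-2d-58$ follows. Suppose for a contradiction that $p\le\mu-d-30$.

\medskip\noindent\emph{Step 1: Two base gaps.}
For $0\le\lambda<\mu$, let $x_\lambda$ be the last gap before $s$ with $h(x_\lambda)=\lambda$. Then $h>\lambda$ on $x_\lambda+1,\ldots,t$, and the step from $x_\lambda$ to $x_\lambda+1$ only appends letters. By Lemma~\ref{le:stack}, the words $\varphi(x_\lambda)$ and $\beta(x_\lambda)$ are prefixes of $\varphi(g)$ and $\beta(g)$ for $x_\lambda\le g\le t$.

One of the first $p+1$ forward edges listed at $s$ does not cover $t$. Apply Lemma~\ref{le:stack} at the moment when this edge is lost. It shows that $\varphi(s)$ has the same letter in all positions $p+1,\ldots,\mu-1$. After swapping the names of the colours if necessary, this letter is~$1$.

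The edges of kind~1 form a perfect matching. So the number of ones in $\varphi(g)$ minus the number of ones in $\beta(g)$ equals $\delta(g)$. Hence the number of twos of $\beta(s)$ in positions $p+1,\ldots,\mu-1$ is $\delta(x_{\mu-1})-\delta(x_p)\le d$. Among the positions $p+13,\ldots,\mu-1$ there are thus at least $\mu-p-13-d\ge17$ in which both words have a~$1$. Let $\lambda$ be the first and $\lambda'$ the last of them. Put $x=x_\lambda$ and $x'=x_{\lambda'}$, so that $x<x'<s$. Both \emph{base gaps} $z\in\{x,x'\}$ have the following properties.
\begin{itemize}
\item[(B1)] Each gap $z,\ldots,t$ is covered by at least as many upper edges of kind~1 as $z$ is. The same holds for lower edges of kind~1.
\item[(B2)] Every edge of kind~2 that covers $z$ also covers $t$.
\end{itemize}
Property (B1) follows from the prefix property. For (B2), note that both words at $z$ end in a~$1$, and that this position holds a~$1$ up to gap $t$. By Lemma~\ref{le:stack}, no edge of kind~2 in an earlier position can be lost.

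\medskip\noindent\emph{Step 2: Cutting the tour.}
Give a lower edge of kind~1 the weight $+1$ if it covers $x'$ but not $x$, and the weight $-1$ if it covers $x$ but not $x'$. All other edges get weight $0$. The total weight is the number of ones of $\beta(s)$ in positions $\lambda+1,\ldots,\lambda'$, which is at least $16$.

Regard the $n$ edges of $\tau$, in their cyclic order, as the corners of a convex polygon. By (P2), the conflicts are pairwise non-crossing diagonals. Extend them to a triangulation. If $\{e,f\}$ is a side or a diagonal of the triangulation, then deleting $e$ and $f$ from $\tau$ leaves two paths with no conflict between them. Call every path obtained in this way a \emph{piece}. A piece may have no edges.

A side of the polygon yields a piece of weight at least $14$. So we can choose an inclusion-minimal piece $P$ of weight at least $5$. The adjacent triangle divides $P$ into two smaller pieces and one edge, so $P$ has weight at most $9$. The complementary piece $Q$ has weight at least $16-9-2=5$.

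Write $P_1^+,P_1^-,P_2^+,P_2^-$ for the sets of upper $(+)$ and lower $(-)$ edges of $P$ of the two kinds, and likewise for $Q$. We have shown that
\begin{equation}\label{eq:gain}
P_1^-(x')\ge P_1^-(x)+5,\qquad Q_1^-(x')\ge Q_1^-(x)+5.
\end{equation}

\medskip\noindent\emph{Step 3: The four counts of kind~1 hardly drop.}
We claim that for $z\in\{x,x'\}$ and $E\in\{P_1^+,P_1^-,Q_1^+,Q_1^-\}$,
\begin{equation}\label{eq:drop}
E(g)\ge E(z)-4\qquad\mbox{for all } z\le g\le t.
\end{equation}
We prove this for $E=P_1^+$. The other cases follow by interchanging $P$ with $Q$, or $+$ with $-$, in the argument.

Let $y$ be the first gap among $z,\ldots,t$ at which $P_1^+$ attains its minimum on these gaps. We may assume $y>z$. For an edge set $A$ write $\Delta A=A(y)-A(z)$. No edge of $P_1^+$ is in conflict with an edge of $Q_1^-$, by Step~2, or with an edge of $P_2^-$, by (P1). So Lemma~\ref{le:shield} gives
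\[
\Delta Q_1^-+\Delta P_2^-\le1.
\]
Only two edges of $\tau$ lie outside $P$ and $Q$. Hence (B1) and (B2) give
\[
\Delta P_1^-+\Delta Q_1^-\ge-2,\qquad \Delta P_2^+\ge0.
\]
Finally, $P$ is a directed path. Its number of forward edges minus its number of backward edges over a gap lies always in $\{0,1\}$ or always in $\{0,-1\}$. Thus
\[
|\Delta P_1^++\Delta P_2^--\Delta P_1^--\Delta P_2^+|\le1.
\]
Together these inequalities yield
\[
\Delta P_1^+\ \ge\ \Delta P_1^--\Delta P_2^--1\ \ge\ -3-\Delta Q_1^--\Delta P_2^-\ \ge\ -4.
\]

\medskip\noindent\emph{Step 4: Many forward edges cover $s$ and $t$.}
By (\ref{eq:gain}) and by (\ref{eq:drop}) with $z=x'$, we have $Q_1^-(g)>Q_1^-(x)$ for $x'\le g\le t$. Let $y$ be the last gap among $x,\ldots,t$ with $Q_1^-(y)\le Q_1^-(x)$. Then $y<x'<s$, and $Q_1^-(g)>Q_1^-(y)$ for $y<g\le t$. By Lemma~\ref{le:shield}, all but at most one of the edges of $P_1^+$ that cover $y$ also cover $t$, and hence $s$. By (\ref{eq:drop}) with $z=x$, these are at least $P_1^+(x)-5$ edges. In the same way, at least $Q_1^+(x)-5$ edges of $Q_1^+$ cover $s$ and $t$.

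Exactly $\lambda$ forward edges cover $x$. Those of kind~2 cover $s$ and $t$ by (B2). Those of kind~1 number at most $P_1^+(x)+Q_1^+(x)+2$. Therefore $p\ge\lambda-12$, which contradicts $\lambda\ge p+13$.
\qed

\section{Further cases that are solvable for every colouring}\label{sec:all}

The next two cases extend the shoelace theorems of \cite{Halton,Mis}. We confine an optimal tour to a graph of bounded bandwidth. Given a numbering of the vertices in which adjacent vertices differ by at most a constant, a shortest tour can be found in $O(n)$ time by dynamic programming \cite{GLS}.

Call a bijection $\sigma:\mathbb Z\to\mathbb Z$ \emph{periodic} if $\sigma(i+k)=\sigma(i)+k$ for all $i$. For such a bijection there is an integer $t_\sigma$ with
\begin{equation}\label{eq:flux}
|\{i\le a:\sigma(i)>b\}|-|\{i>a:\sigma(i)\le b\}|=a-b+t_\sigma
\end{equation}
for all integers $a,b$. Indeed, the left side rises by one when $a$ is increased by one, and falls by one when $b$ is.

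\begin{lemma}\label{le:band}
Let $\pi,\sigma$ be periodic and $q\ge1$. Suppose that $i'\ge i+q$ implies both $\sigma(i')>\pi(i)-q$ and $\pi(i')>\sigma(i)-q$. Then $|\pi(i)-i-t_\sigma|$, $|\sigma(i)-i-t_\pi|$ and $|t_\pi-t_\sigma|$ are at most $2q-1$ for all $i$.
\end{lemma}
\proof
For $a=i+q-1$ and $b=\pi(i)-q$, the second set in (\ref{eq:flux}) is empty. For $a=i-q$ and $b=\pi(i)+q-1$, the first set is empty. This proves the first bound, and the second is symmetric. Now write (\ref{eq:flux}) for $\pi$. By the first bound, its first set is empty for $b=a+t_\sigma+2q-1$, and its second set is empty for $b=a+t_\sigma-2q+1$. This proves the third bound.
\qed

\begin{theorem}\label{th:N}
Let the colouring be arbitrary. If $N$ is a largest of the three sums for all quadruples, or a smallest for all quadruples, then the BTSP can be solved in $O(n)$ time.
\end{theorem}
\proof
First let $N$ be largest. Let $b_1<\dots<b_k$ be the blue cities and $r_1<\dots<r_k$ the red ones. We claim that
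\begin{equation}\label{eq:monge}
c_{b_ir_j}+c_{b_{i'}r_{j'}}\le c_{b_ir_{j'}}+c_{b_{i'}r_j}\qquad\mbox{if } i'\ge i+2 \mbox{ and } j'\ge j+2.
\end{equation}
If the two middle cities of this quadruple have different colours, the right side is $N$. Otherwise (\ref{eq:monge}) reads $D\le X$, and a third city lies between the middle two, so Lemma~\ref{le:skip} applies. If $N$ is smallest, apply this argument to $-C$. Then (\ref{eq:monge}) holds for $C$ once the red cities are indexed in decreasing order.

Among the optimal tours, take one that minimises the sum of $(i-j)^2$ over its edges $b_ir_j$. Write its edges of the two kinds as $b_ir_{\pi(i)}$ and $b_ir_{\sigma(i)}$. Extend $\pi$ and $\sigma$ periodically, so that $t_\pi=t_\sigma=0$. A violation of the hypothesis of Lemma~\ref{le:band} for $q=2$ would lie within one period. By (\ref{eq:monge}) and Lemma~\ref{le:ex}(a), exchanging its two edges would give an optimal tour with a smaller sum. Hence all edges $b_ir_j$ of the tour have $|i-j|\le3$. The edges with this property form a graph of bounded bandwidth.
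\qed

\begin{theorem}\label{th:X}
Let the colouring be arbitrary. If $C$ satisfies $X\le D$ and $X\le N$, then the BTSP can be solved in $O(n^2)$ time. Equivalently, a longest tour on a Kalmanson matrix can be found in this time.
\end{theorem}
\proof
Place the cities in their order at the corners of a regular $n$-gon. Among the optimal tours, take one whose drawing has the greatest Euclidean length. Let each integer represent the city congruent to it modulo $n$. Enumerate the blue integers $b_i$ and the red integers $r_j$ increasingly, with $i,j\in\mathbb Z$. Define $\pi(i)$ so that $r_{\pi(i)}$ represents the partner of $b_i$ along its edge of kind~1 and $b_i<r_{\pi(i)}<b_i+n$. Define $\sigma$ in the same way for kind~2. Both maps are periodic bijections.

Suppose that $i<i'$ and $\sigma(i')<\pi(i)$. Then
\[
b_i<b_{i'}<r_{\sigma(i')}<r_{\pi(i)}<b_i+n.
\]
So the two edges are opposite sides of a convex quadrangle, and exchanging them produces its diagonals. This replaces a sum $D$ or $N$ by the sum $X$ and lengthens the drawing. By Lemma~\ref{le:ex}(a), it contradicts the choice of the tour. The same holds with $\pi$ and $\sigma$ interchanged.

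By Lemma~\ref{le:band} with $q=1$, there is a $t$ such that all edges $b_ir_j$ of the tour have $j-i-t\in\{-2,\ldots,2\}$ modulo $k$. For fixed $t$, these edges span at most five steps in the cyclic order $b_1,r_{1+t},b_2,r_{2+t},\ldots$. Folding this cycle flat gives a numbering of bounded bandwidth. It remains to try all $k$ residues $t$.
\qed

Two opposite conditions amount to an equation.

\begin{proposition}\label{pr:eq}
Let the colouring be arbitrary. Under each of the equations $D=N$, $D=X$ and $X=N$, the BTSP is solvable in polynomial time.
\end{proposition}
\proof
\emph{Case $D=N$.} A cyclic shift of the numbering keeps the sum $X$ of a quadruple and keeps or swaps $D$ and $N$. So the equation is invariant under such shifts. As $n\ge5$, every quadruple can be shifted so that another city lies between its middle two. Lemma~\ref{le:skip}, applied to $C$ and to $-C$, shows that all three sums are equal. Theorem~\ref{th:N} applies.

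\emph{Case $D=X$.} For $2\le j\le n-2$, the numbers $c_{ij}-c_{i,j+1}$ with $i<j$ and $c_{jm}-c_{j+1,m}$ with $m>j+1$ all have the same value $\theta_j$. Choose numbers $p_i$ with $p_{j+1}-p_j=\theta_j$, and add $p_i+p_j$ to each $c_{ij}$. This changes all tour lengths by the same amount. The new matrix is invariant under all permutations of $2,\ldots,n-1$. So the length of a tour depends only on whether it joins $1$ to $n$, and at most two tours have to be compared.

\emph{Case $X=N$.} By Lemma~\ref{le:len}, the length of a tour is an affine function of its profile. We determine which vectors $\rho\in\{0,1,2\}^n$ are profiles of tours. A blue city $i$ begins $\rho_i$ upper edges and ends $2-\rho_i$ lower edges, and for a red city the roles are reversed. In this way $\rho$ defines $H^+$ and $H^-$. A $2$-factor with profile $\rho$ exists exactly when both functions are non-negative and vanish at $n$.

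An upper \emph{run} is a maximal stretch of gaps on which $H^+>0$. Lower runs are defined likewise. Every edge belongs to one run. The two edges at a city with $\rho_i\ne1$ belong to the same run. A city with $\rho_i=1$ \emph{links} an upper and a lower run. If $\rho$ is the profile of a tour, these links connect all runs.

Conversely, suppose that they do, and take a $2$-factor with profile $\rho$ and the fewest cycles. Two upper edges that cover a common gap lie in the same cycle, since otherwise exchanging them would merge two cycles and keep the profile. Consecutive gaps of an upper run are covered by a common upper edge, because no city both begins and ends upper edges. The same holds for lower edges. So each run lies within one cycle, and the $2$-factor is a tour.

We can now choose $\rho_1,\ldots,\rho_n$ by dynamic programming from left to right. At most two runs are open at a gap $g$. A state records $g$, $H^+(g)$, $H^-(g)$, and whether the open runs are already connected by links. A transition is rejected if a count becomes negative, or if a component loses its last open run before city $n$. Both counts must be zero at the end. By (\ref{eq:bal}) there are $O(n^2)$ states.
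\qed

\noindent\emph{Proof of Theorem~\ref{th:main}.}\ \
Part (c) follows from Theorems~\ref{th:h3} and~\ref{th:h4}. Part (b) follows from Theorems~\ref{th:h1}, \ref{th:h2} and~\ref{th:nested}(a)--(c) together with Proposition~\ref{pr:dp}. For part (a), pick two conditions of $\mathcal S$ from different groups. The table lists what they imply.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Groups & Consequence & Solved by\\
\hline
$\mathcal G_1,\mathcal G_2$ & $X$ is largest & Theorem~\ref{th:nested}(d), Proposition~\ref{pr:dp}\\
$\mathcal G_3,\mathcal G_4$ & $X$ is smallest & Theorem~\ref{th:X}\\
$\mathcal G_1,\mathcal G_4$ & $N$ is largest & Theorem~\ref{th:N}\\
$\mathcal G_2,\mathcal G_3$ & $N$ is smallest & Theorem~\ref{th:N}\\
$\mathcal G_2,\mathcal G_4$ & $X=N$ & Proposition~\ref{pr:eq}\\
$\mathcal G_1,\mathcal G_3$ & $X\le D\le N$ or $N\le D\le X$, & Theorem~\ref{th:N}\\
 & or $D=X$ or $D=N$ & Proposition~\ref{pr:eq}\\
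\hline
\end{tabular}
\end{center}
This covers all pairs of groups.
\qed

\section{Conclusion}\label{sec:concl}

We classified the BTSP under all sets of four-point conditions. For arbitrary colourings the problem is polynomially solvable when the conditions force an equation or make $X$ or $N$ an extreme sum, and it is NP-hard otherwise. For colourings of bounded discrepancy the border is the same as for the TSP.

Three questions remain. First, the exponents obtained from Proposition~\ref{pr:dp} are large, and a fast algorithm for the even-odd BTSP on Demidenko matrices would be desirable. Second, we do not know whether the case $N\le X$ is fixed-parameter tractable in $d$. Third, in the spirit of the relaxed Van der Veen matrices of \cite{DKW}, one could impose each inequality only where all its entries are blue-red distances, and ask for the classification of these larger classes.

\end{document}
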